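# Sharp Scaling Laws for the Stability of Feedback Optimization in Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a feedback optimization controller can be run on a large power grid. We use a linearized lossless swing model with first-order governors and machine parameters in a fixed box, and the gradient law for frequency regulation and economic dispatch with separable convex costs. Consider all grids with at most $\nu$ buses per frequency sensor and algebraic connectivity at least $\lambda\in(0,1]$. For large $\nu$, we prove that the largest normalized gain below which all of them are stable is, up to constant factors,
$$\min\{\lambda/\log\nu,\ (\log\nu)^2/\sqrt\nu\}.$$
Plain automatic generation control already attains this worst case. A low-pass filter of order $\lceil\log\nu\rceil$ removes the second term. The filtered integral controller has order-optimal worst-case load tracking among linear controllers that broadcast one common setpoint.

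## I. Introduction

Feedback optimization steers a plant to an optimal steady state by running an optimization algorithm on live measurements [1]. The algorithm can excite the plant dynamics, so its gain has to be limited. Menta, Hauswirth, Bolognani, Hug and Dörfler [2] gave an explicit sufficient limit for the gradient law. They applied it to a transmission grid whose frequency is measured at one bus, where the law contains automatic generation control (AGC) as a special case. On a 118-bus example their limit was conservative by a factor of about five.

That limit requires a Lyapunov matrix of the whole grid. It leaves open whether the approach scales: which gain is safe when only local machine data and the connectivity are known, and must this gain vanish as the grid grows?

Later work extended the sufficient conditions to other plants and algorithms [3], [4]. The gain restriction has also been removed, under a dominance condition on the cost [5] or with a dynamic plant model [6]. For AGC, stability is known at sufficiently small gain [7], [8]. Passivity arguments apply when measurement weights match participation factors [9], and network-independent certificates exist for decentralized controllers [10]. Known scaling results concern the $\mathcal H_2$ performance of integral control [11], [12], or the instability of high-order consensus as connectivity vanishes [13]. To our knowledge, the dependence of the true stability threshold on grid size has not been determined, even for AGC.

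We determine its worst case up to constant factors. Two mechanisms limit the gain. One is the time a power imbalance needs to spread through the grid. The other is that a grid can focus small oscillations of many machines onto the measured bus. Focusing makes the threshold decay polynomially even with bounded degrees, bounded susceptances and connectivity bounded away from zero. We then show that a filter eliminates focusing, whereas no linear broadcast controller overcomes the spreading time.

The proof exploits that every generator receives the same signal, and measures the grid response in $\ell^p$ with a frequency-dependent $p$. It uses the sector inequality of Liskevich and Perelmuter [14]. The examples draw on the $p$-dependence of spectra in spaces of exponential growth [15], and on the weak end couplings used for state transfer in spin chains [16].

Section II states the problem, and Section III proves the scaling law. Section IV treats the filtered controller. Section V gives sufficient bounds for line limits and for typical sensor locations.

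## II. Problem Statement

### A. Notation

We write $\mathbf 1$ for the vector of ones and $\mathrm j$ for the imaginary unit. For vectors and matrices, $\|\cdot\|$ is the Euclidean or induced norm. For signals, $\|\cdot\|_{[0,t]}$ is the norm of $L^2[0,t]$. The positive constants $c,C,\nu_0$, and those implied by $O(\cdot)$, depend only on the box in Assumption 1 unless indicated otherwise. They may change between occurrences.

### B. Physical System Description

As in [2], a connected grid with $N$ buses obeys
$$\dot\theta=\omega,\qquad M\dot\omega=-D\omega-L\theta+p^M-w,\qquad T\dot p^M=-R^{-1}\omega-p^M+u.\tag{1}$$
Here $L$ is the Laplacian of the positive line susceptances, $u$ collects the generation setpoints, and $w$ is an unknown load, constant except in Theorem 2(ii)–(iii). The matrices $M,D,T,R$ are diagonal.

**Assumption 1.** All $(M_i,D_i,T_i,R_i)$ lie in a fixed compact box in $(0,\infty)^4$ with nonempty interior.

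The controller measures $y=a^T\omega$, the average frequency of $k$ buses. Thus $a_i=1/k$ on these buses and $a_i=0$ elsewhere. In [2], $k=1$.

For $\nu\ge3$ and $0<\lambda\le1$, let $\mathcal N(\nu,\lambda)$ be the class of grids and sensor sets that satisfy Assumption 1, $N/k\le\nu$ and $\lambda_2(L)\ge\lambda$. We put $m:=\log\nu\geq1$.

Let $\beta:=D+R^{-1}$, and let $\bar\beta$ be its mean diagonal entry. The steady-state frequency is the normalized power imbalance
$$\bar\omega:=H(u-w),\qquad H:=\mathbf 1^T/(N\bar\beta).$$
The transfer matrix from $u$ to $\omega$ is
$$G(s)=s(L+Z)^{-1}F,\qquad F:=(I+sT)^{-1},$$
$$Z=\operatorname{diag}(z_i):=s^2M+sD+sR^{-1}F=s\beta+s^2Q,$$
where $Q:=M-R^{-1}TF$ is bounded on $\operatorname{Re}s\ge0$.

Modulo a common shift of the angles, (1) is exponentially stable. Indeed, its steady state is unique, and $(L+Z)/s$ has positive definite Hermitian part for $\operatorname{Re}s\ge0$, $s\ne0$.

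### C. Steady-State Optimization Problem

The goal is to minimize
$$\tilde\Phi(u):=\sum_i f_i(u_i)+g(H(u-w)).$$
The $f_i$ contain generation costs and soft generation limits, and $g$ penalizes the frequency deviation.

**Assumption 2.** The $f_i$ and $g$ are convex and differentiable, each $f_i'$ is locally Lipschitz, $g'$ is $\xi$-Lipschitz, and $\tilde\Phi$ has a minimizer.

### D. Gradient Feedback Law

With $f:=\sum_if_i$, the controller is
$$\dot u=-\epsilon\big(\nabla f(u)+H^Tg'(y)\big).\tag{2}$$
Its *normalized gain* is $\kappa:=\epsilon\xi\|H\|^2=\epsilon\xi/(N\bar\beta^2)$. For $f=0$ and $g(y)=\xi y^2/2$ we obtain AGC with equal participation,
$$\dot u=-\kappa\bar\beta\,y\,\mathbf 1.\tag{3}$$
On a static grid, (3) would give $\dot{\bar\omega}=-\kappa\bar\omega$. Hence $\kappa$ is the intended rate of frequency restoration, whatever the size of the grid.

We say that the loop *converges* if, from every initial condition, $u$ tends to a minimizer of $\tilde\Phi$ and $(L\theta,\omega,p^M)$ tends to the associated steady state.

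## III. Stability Analysis of the Gradient Feedback Law

**Theorem 1.** *Let $0<\lambda\le1$ and*
$$\kappa^\star(\nu,\lambda):=\min\Big\{\frac{\lambda}{\log\nu},\ \frac{(\log\nu)^2}{\sqrt\nu}\Big\}.$$

1. *If $\nu\ge3$ and $0<\kappa\le c\kappa^\star$, then (1), (2) converges for every grid in $\mathcal N(\nu,\lambda)$ and every cost satisfying Assumption 2.*
2. *For all $\nu\ge\nu_0$ and $k\ge1$, there is a grid in $\mathcal N(\nu,\lambda)$ with $k$ sensors on which (1), (3) has an exponentially growing solution for some $\kappa\le C\kappa^\star$.*
3. *For $0<\eta<1/2$ and $\nu\ge\nu_0(\eta)$, such a solution exists for some $\kappa\le C_\eta\nu^{-1/2+\eta}$ on a grid in $\mathcal N(\nu,1)$ whose degrees and susceptances are at most $C_\eta$.*

We refer to these statements as (i)–(iii). At fixed $\lambda$, a gain that is safe on the whole class can therefore stay bounded away from zero if and only if the number of sensors grows in proportion to the grid. The box in Assumption 1 may be arbitrarily small, so nearly identical machines obey the same law.

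The proof first reduces convergence to a gain estimate and then establishes that estimate. Three constructions give (ii) and (iii).

### Proof of Theorem 1: A Small-Gain Condition

For later use, we allow $y$ in (2) to be replaced by $y_W:=Wy$, where $W$ is a stable filter with $W(0)=1$. Theorem 1 is the case $W=1$.

The deviation of plant and filter from their steady state is a stable system driven by $\dot u$. Thus $e:=y_W-\bar\omega$ equals $E_W\dot u$ plus an exponentially decaying term, where
$$E_W(s):=\big(W(s)a^TG(s)-H\big)/s.$$
Let $\Gamma_W$ be the least constant such that $\|E_Wv\|_{L^2}\le\Gamma_W\max_i\|v_i\|_{L^2}$ for all inputs $v$.

**Lemma 1.** *Under Assumption 2, the loop converges if $\kappa\bar\beta\,\Gamma_W<1$.*

*Proof.* Fix a minimizer $u^\star$. Put $y^\star:=H(u^\star-w)$ and $q:=g'(y_W)-g'(y^\star)$. Then
$$\dot u_i=-\epsilon\big(f_i'(u_i)-f_i'(u_i^\star)\big)-\epsilon q/(N\bar\beta).\tag{4}$$
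The $f_i'$ are monotone, $H(u-u^\star)=y_W-y^\star-e$, and $q(y_W-y^\star)\ge q^2/\xi$. Hence
$$\tfrac{d}{dt}\tfrac12\|u-u^\star\|^2\le-\epsilon q^2/\xi+\epsilon qe.\tag{5}$$
The right-hand side is at most quadratic in the state, so solutions exist for all time.

We now obtain three estimates, with additive constants independent of $t$:
$$\|q\|_{[0,t]}\le\xi\|e\|_{[0,t]}+\text{const},$$
$$\|\dot u_i\|_{[0,t]}\le\tfrac{\epsilon}{N\bar\beta}\|q\|_{[0,t]}+\text{const},$$
$$\|e\|_{[0,t]}\le\Gamma_W\max_i\|\dot u_i\|_{[0,t]}+\text{const}.$$
The first follows by integrating (5). For the second, multiply (4) by $\dot u_i$, integrate, and use $f_i(u_i)-f_i(u_i^\star)-f_i'(u_i^\star)(u_i-u_i^\star)\ge0$. The third follows from causality.

The product of the three gains is $\kappa\bar\beta\Gamma_W<1$, so $q,\dot u,e\in L^2$. In particular, the deviation from steady state tends to zero. By (5), $\|u-u^\star\|$ has a finite limit, and this holds for every minimizer $u^\star$. Moreover,
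$$\|\nabla\tilde\Phi(u)\|\le\|\dot u\|/\epsilon+\xi\|H\||e|\in L^2.$$
Some cluster point of $u$ is therefore a minimizer, and $u$ converges to it. ∎

### Proof of Theorem 1: Estimates on Frequency Bands

For an interval $\mathcal I\subset(0,\infty)$ and $x\in L^2(\mathcal I;\mathbb C)^N$, let
$$\|x\|_p:=\Big(\sum_i\|x_i\|_{L^2(\mathcal I)}^p\Big)^{1/p}.$$
Transfer matrices act by multiplication at $s=\mathrm j\varphi$, $\varphi\in\mathcal I$. Hölder's inequality gives $\|a^Tx\|_{L^2(\mathcal I)}\le k^{-1/p}\|x\|_p$. Therefore
$$\|x\|_p\le B\|v\|_p\quad\Longrightarrow\quad\|a^Tx\|_{L^2(\mathcal I)}\le B\nu^{1/p}\max_i\|v_i\|_{L^2(\mathcal I)}.\tag{6}$$

For $\gamma\ge0$, let $p(\gamma)\ge2$ solve $\gamma=(p-2)/(2\sqrt{p-1})$. Then $2/p=1-\gamma/\sqrt{1+\gamma^2}$, so
$$\frac1{p(\gamma)}\le\frac1{4\gamma^2},\qquad\text{and}\qquad\frac1{p(\gamma)}\le\frac12-\frac\gamma3\ \text{ if }\gamma\le1.\tag{7}$$
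Set $\tau:=4M_{\max}/D_{\min}$, with the extrema taken over the box.

**Lemma 2.** *Let $\mathcal I=[\Omega,2\Omega]$, $0\le\gamma\le1/(\tau\Omega)$ and $p=p(\gamma)$. Then*
$$\|s(L+Z)^{-1}v\|_p\le C(1+\gamma)\|v\|_p,\qquad\|Gv\|_p\le C\frac{1+\gamma}{1+\Omega}\|v\|_p.$$

*Proof.* We first verify the inequality of [14] for vectors $x,x'$ in a complex Hilbert space: the number
$$\zeta:=\big\langle x-x',\ \|x\|^{p-2}x-\|x'\|^{p-2}x'\big\rangle$$
satisfies $|\operatorname{Im}\zeta|\le\gamma\operatorname{Re}\zeta$.

Let $h=x-x'$ and $x_r=x'+rh$, and write $\langle h,x_r/\|x_r\|\rangle=\alpha_1+\mathrm j\alpha_2$. Differentiation along the segment gives
$$\zeta=\int_0^1\|x_r\|^{p-2}\big(\|h\|^2+(p-2)\alpha_1(\alpha_1+\mathrm j\alpha_2)\big)\,dr.$$
The bracket has real part at least $(p-1)\alpha_1^2+\alpha_2^2\ge2\sqrt{p-1}\,|\alpha_1\alpha_2|$, and imaginary part $(p-2)\alpha_1\alpha_2$. This proves the inequality.

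Now let $(L+Z)x=sv$. Pair row $i$ with $\|x_i\|^{p-2}x_i$ in $L^2(\mathcal I)$, sum over $i$, and apply $\operatorname{Im}+\gamma\operatorname{Re}$. Each line contributes a nonnegative amount. Each bus satisfies
$$\operatorname{Im}z_i+\gamma\operatorname{Re}z_i\ge D_i\varphi-\gamma M_i\varphi^2\ge D_{\min}\Omega/2.$$
By Hölder's inequality,
$$\tfrac12D_{\min}\Omega\|x\|_p^p\le2\Omega(1+\gamma)\|v\|_p\|x\|_p^{p-1}.$$
This is the first bound. The second follows from $|F_{ii}|\le C/(1+\Omega)$ on $\mathcal I$. ∎

At low frequencies we use the connectivity. Let $\Pi:=\mathbf 1H\beta$ and
$$S(s):=\int_0^\infty e^{-st}\big(e^{-t\beta^{-1}L}-\Pi\big)\,dt,$$
so that $(sI+\beta^{-1}L)^{-1}=\Pi/s+S$. Put $K:=\beta^{-1}(F-sQG)$. The definition of $G$ reads $(sI+\beta^{-1}L)G=sK$. Using $F-I=-sTF$, we get
$$G=(\Pi+sS)K,\qquad\mathcal E:=\frac{G-\mathbf 1H}{s}=SK-\Pi\beta^{-1}(TF+QG).\tag{8}$$

**Lemma 3.** *There is $c_0>0$ such that, with $\Omega_0:=c_0\sqrt{\lambda/m}$, $\mathcal I=(0,\Omega_0]$ and $p=2m$,*
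$$\|\mathcal Ev\|_p\le C(m/\lambda)\|v\|_p.$$

*Proof.* Both $e^{-t\beta^{-1}L}$ and $\Pi$ are stochastic matrices, so their difference has norm at most $2$ for $p=\infty$. The matrix $\beta^{-1}L$ is self-adjoint in the $\beta$-weighted inner product and has spectral gap at least $\lambda/\max_i\beta_i$. The difference thus has norm at most $Ce^{-c\lambda t}$ for $p=2$.

The vector-valued Riesz–Thorin theorem [17] bounds the norm for intermediate $p$ by the product of these two bounds, raised to the powers $1-2/p$ and $2/p$. This gives $Ce^{-c\lambda t/p}$. Multiplication by $e^{-\mathrm j\varphi t}$ is an isometry, so $S$ has norm at most $Cp/\lambda$. The norm of $\Pi$ is at most $C$.

Consequently,
$$\|Gv\|_p\le C(1+\Omega_0m/\lambda)\|Kv\|_p,\qquad\|Kv\|_p\le C\big(\|v\|_p+\Omega_0\|Gv\|_p\big).$$
Since $\Omega_0(1+\Omega_0m/\lambda)\le c_0+c_0^2$, a small $c_0$ yields $\|Kv\|_p\le C\|v\|_p$ and $\|Gv\|_p\le C(m/\lambda)\|v\|_p$. Now apply (8). ∎

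### Proof of Theorem 1: Convergence

We estimate $E_1=a^T\mathcal E$ band by band and apply Plancherel's theorem. By (6) and Lemma 3, the band $(0,\Omega_0]$ contributes at most $Cm/\lambda$ to $\Gamma_1$. Above $\Omega_0$, the term $H/s$ contributes at most $C/\Omega_0\le Cm/\lambda$.

It remains to treat $a^TG/s$ on the bands $[\Omega,2\Omega]$ with $\Omega=\Omega_0,2\Omega_0,4\Omega_0,\dots$ Choose $\gamma=\min\{\sqrt m,1/(\tau\Omega)\}$. By (6) and Lemma 2, each band contributes at most
$$B(\Omega):=\frac{C(1+\gamma)\,\nu^{1/p(\gamma)}}{\Omega(1+\Omega)}.\tag{9}$$
We use (7) in three ranges.

- If $\tau\Omega\le m^{-1/2}$, then $\nu^{1/p}\le e^{1/4}$. These terms sum to at most $C\sqrt m/\Omega_0\le Cm/\lambda$.
- If $m^{-1/2}<\tau\Omega\le1$, then $\nu^{1/p}\le\nu^{1/4}$. These terms sum to at most $Cm\nu^{1/4}\le C\sqrt\nu/m^2$.
- If $\tau\Omega>1$, put $r=m/(\tau\Omega)$. Then $B(\Omega)\le C(\sqrt\nu/m^2)\,r^2e^{-r/3}$. The sum of $r^2e^{-r/3}$ over a dyadic sequence is bounded by an absolute constant.

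Hence $\Gamma_1\le C(m/\lambda+\sqrt\nu/m^2)\le C/\kappa^\star$, and Lemma 1 proves (i).

### Proof of Theorem 1: Layered Grids

Take $w=0$ and define
$$\Lambda(s):=a^T(L+Z)^{-1}F\mathbf 1,$$
which is analytic on $\operatorname{Re}s>0$. The input $u=e^{st}\mathbf 1$ admits the response $y=s\Lambda(s)e^{st}$. Thus (1), (3) has an exponentially growing solution whenever
$$1+\kappa\bar\beta\,\Lambda(s)=0\quad\text{for some }s\text{ with }\operatorname{Re}s>0.\tag{10}$$
If all $\operatorname{Re}z_i>0$, diagonal dominance bounds the maximum-row-sum norm:
$$\|(L+Z)^{-1}\|_\infty\le1/\min_i\operatorname{Re}z_i.\tag{11}$$

A *layered grid* consists of $k$ complete binary trees of depth $n$, with the sensors at the roots. Layer $l$ is the set of all $k2^l$ buses at depth $l$. Lines between layers $l$ and $l+1$ have susceptance $b_l$, and we set $b_{-1}=b_n=0$.

Inside each layer with more than one bus we add a graph of algebraic connectivity at least $1$. Its degrees and susceptances can be bounded by an absolute constant. Indeed, $4$-regular graphs with a uniform spectral gap exist in every sufficiently large size [18], and complete graphs serve for the remaining sizes.

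The vectors that are constant on each layer form an invariant subspace of $L$, on which
$$(Lx)_l=b_{l-1}(x_l-x_{l-1})+2b_l(x_l-x_{l+1}).\tag{12}$$

**Lemma 4.** *A layered grid has $\lambda_2(L)\ge\min\{1,\ \tfrac16\min_{0\le l<n}b_l\}$.*

*Proof.* On vectors with zero mean in every layer, the added graphs give $x^TLx\ge\|x\|^2$. On layer-constant vectors, use the orthonormal coordinates $v_l=\sqrt{k2^l}\,x_l$. Then
$$x^TLx=\sum_{l<n}b_l\big(v_{l+1}-\sqrt2\,v_l\big)^2.$$
By the triangle inequality, the adjoint of $v\mapsto(v_{l+1}-\sqrt2v_l)_{l<n}$ is bounded below by $\sqrt2-1$. Finally, $(\sqrt2-1)^2>1/6$. ∎

### Proof of Theorem 1: Instability by Slow Spreading

We construct an instability at $\kappa\le C\lambda/m$.

Fix an interior point of the box, and let $h_0$ be its value of $1/\beta_i$. Choose $0<\delta<h_0$ so that every value of $1/\beta_i$ in $[h_0-\delta,h_0+\delta]$ can be obtained by varying $D_i$ alone. For an integer $J\geq1$, let $t_1=1/h_0$, $\alpha=2\pi J/t_1$ and
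$$h(t):=h_0-\delta\sin\alpha t\quad(0\le t\le t_1),\qquad h(t):=h_0\quad(t>t_1).$$
Its Laplace transform satisfies
$$\alpha\hat h(\alpha\rho)=\frac{h_0}{\rho}-\frac{\delta(1-e^{-2\pi J\rho})}{1+\rho^2}.$$
As $J\to\infty$, this converges locally uniformly on $\operatorname{Re}\rho>0$. The limit vanishes at the roots of $h_0\rho^2-\delta\rho+h_0$, which have positive real part. By Hurwitz's theorem, we can fix $J$ so that $\hat h$ has a zero in the open right half-plane. By the same theorem, we can fix $A_0>0$ so large that $1+A_0\hat h$ has one too.

Next we realize $\hat h$ as a limit of grids. The map $r(t)=\int_0^th$ takes $[0,t_1]$ smoothly and bijectively onto $[0,1]$. For $\operatorname{Re}\sigma>0$, define smooth functions on $[0,1]$ by
$$\beta_*(r(t)):=1/h(t),\qquad X(r(t)):=\int_t^\infty e^{-\sigma(t'-t)}h(t')\,dt'.$$
They satisfy
$$\sigma\beta_*X-X'=1,\qquad X(0)=\hat h(\sigma),\qquad X'(1)=0.$$

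Take a layered grid with $n=\lfloor\log_2\nu\rfloor-1$, $b=12\lambda$, and $b_l=b(1-2^{-l-1})$ for $l<n$. Give layer $l$ the value $\beta_i=\beta_*(l/n)$, keeping $M_i,T_i,R_i$ identical throughout. By Lemma 4, this grid is in $\mathcal N(\nu,\lambda)$.

Let $s=b\sigma/n$, with $\sigma$ in a fixed compact subset of the open right half-plane whose interior contains both zeros. Put $x_l=X(l/n)$. We have $2b_l-b_{l-1}=b$ for $l<n$, and $X'(1)=0$. Hence (12) and Taylor's formula give, on every layer,
$$(Lx)_l=-(b/n)X'(l/n)+O(b/n^2).$$
Also $z_i=(b/n)\sigma\beta_i+O(b/n^2)$ and $F=I+O(1/n)$. Therefore, entrywise,
$$(L+Z)x=(b/n)F\mathbf 1+O(b/n^2).$$
For large $n$, (11) gives $\|(L+Z)^{-1}\|_\infty\le Cn/b$. Thus, uniformly in $\lambda$ and $k$,
$$(b/n)\,\Lambda(b\sigma/n)=\hat h(\sigma)+O(1/n).$$

By Rouché's theorem, (10) holds for large $n$ with $\kappa\bar\beta=A_0b/n\le C\lambda/m$. The same argument gives a point $s_0$ with
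$$\Lambda(s_0)=0,\qquad\operatorname{Re}s_0>0,\qquad|s_0|\le C\lambda/m.\tag{13}$$

### Proof of Theorem 1: Instability by Focusing

We now construct an instability at $\kappa\le Cm^2/\sqrt\nu$. In this example $M,D,R$ are fixed scalars.

Let $n\ge4$ be the largest multiple of four with $2^{n+2}\le\nu$. For a large constant $A$, to be fixed below, set
$$\Omega=An,\qquad b=M\Omega^2/4,\qquad b_0=b_{n-1}=b/\sqrt n,\qquad b_1=\dots=b_{n-2}=b.$$
Take two copies of this layered grid, and keep only the sensors of the first. Join corresponding buses of layer $l$ by lines of susceptance $(4b-b_{l-1}-2b_l)/2\ge b/2$.

On vectors that are symmetric under exchange of the copies, Lemma 4 applies. On antisymmetric vectors, $x^TLx\ge b\|x\|^2$. For large $A$, the grid is therefore in $\mathcal N(\nu,1)\subset\mathcal N(\nu,\lambda)$.

Let $\chi$ equal $+1$ on the leaves of the first copy, $-1$ on those of the second, and $0$ elsewhere. Choose $1/T_i=1/T_0+\delta\chi_i$, where $T_0$ and $\delta>0$ are fixed so that Assumption 1 holds.

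On antisymmetric layer-constant vectors, in orthonormal coordinates, $L$ equals $4bI-\sqrt2\,\mathsf J$. Here $\mathsf J$ is symmetric and tridiagonal, with zero diagonal and off-diagonal entries $b_0,\dots,b_{n-1}$.

**Lemma 5.** *The kernel of $\mathsf J$ is spanned by a unit vector $v$ with $v_0v_n\ge1/3$. All other eigenvalues have modulus at least $b/n$.*

*Proof.* One kernel vector vanishes at odd indices and has entries
$$1,\ -n^{-1/2},\ n^{-1/2},\ \dots,\ -n^{-1/2},\ 1$$
at even indices. Its squared norm is at most $3$.

Since $\mathsf J$ exchanges odd and even indices, its other eigenvalues are plus and minus the $n/2$ singular values of its restriction to odd indices. Let $x$ be supported there, and write $x_l=(-1)^{(l-1)/2}q_l$. Then
$$\|\mathsf Jx\|^2\ge b^2\Big(q_1^2/n+\sum_{l=2,4,\dots,n-2}(q_{l+1}-q_{l-1})^2\Big).$$
By Cauchy–Schwarz, each $q_l^2$ is at most $3n/2$ times the bracket. Summing gives $\|x\|^2\le n^2\|\mathsf Jx\|^2/b^2$. ∎

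Let $s=\mathrm j\Omega+\sigma$ with $|\sigma-1|\le1/2$, and put $\zeta=-4b+\mathrm j\Omega(2M\sigma+D)$. In operator norm,
$$Z=\zeta I+O(1),\qquad F=T^{-1}/(\mathrm j\Omega)+O(\Omega^{-2}),\qquad\|(L+\zeta I)^{-1}\|\le1/(D\Omega).$$
Since $\|a\|\|\mathbf 1\|\le2\cdot2^{n/2}$, the resolvent identity yields
$$\Lambda(s)=\frac1{\mathrm j\Omega}\Big(\frac1{T_0\zeta}+\delta\,a^T(L+\zeta I)^{-1}\chi\Big)+O(2^{n/2}\Omega^{-3}).$$

The vector $\chi$ is $\sqrt{2k2^n}$ times the last antisymmetric basis vector. The antisymmetric part of $a$ is $1/\sqrt{2k}$ times the first. The gap in Lemma 5 is $b/n=MA\Omega/4$. For large $A$, it follows that
$$a^T(L+\zeta I)^{-1}\chi=2^{n/2}\Big(\frac{v_0v_n}{\mathrm j\Omega(2M\sigma+D)}+O\Big(\frac1{A\Omega}\Big)\Big).$$

Choose
$$\kappa\bar\beta=\frac{(2M+D)\,\Omega^2}{\delta\,v_0v_n\,2^{n/2}}.$$
As $|\zeta|\ge c\Omega^2$ and $\Omega\ge A$, we obtain
$$1+\kappa\bar\beta\Lambda(s)=1-\frac{2M+D}{2M\sigma+D}+O(1/A).$$
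The leading expression vanishes only at $\sigma=1$. Fix $A$ large enough for Rouché's theorem to apply on $|\sigma-1|=1/2$. Then (10) holds with $\operatorname{Re}s\ge1/2$ and $\kappa\le Cn^22^{-n/2}\le Cm^2/\sqrt\nu$.

The two constructions together prove (ii).

### Proof of Theorem 1: Bounded Susceptances

Take one layered grid with $n=\lfloor\log_2\nu\rfloor-1$ and $b_l=b=M\Omega^2/3$ for $0\le l<n$. This time $\Omega$ will not depend on $n$. All machines are identical, except that the leaves have time constant $T'\ne T$. Primes denote leaf quantities.

Let $s=1+\mathrm j\Omega$, $x=(L+Z)^{-1}F\mathbf 1$ and $\psi_l=x_l-1/((1+sT)z)$. By (12),
$$2b\psi_1=(2b+z)\psi_0,\qquad2b\psi_{l+1}=(3b+z)\psi_l-b\psi_{l-1}\quad(0<l<n),$$
$$(b+z')\psi_n-b\psi_{n-1}=\frac1{1+sT'}-\frac{z'}{(1+sT)z}.\tag{14}$$
The right-hand side of (14) does not depend on $n$. It is nonzero, because $(1+sT)z=(Ms^2+Ds)(1+sT)+s/R$ is injective in $T$.

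As $\Omega\to\infty$, $(3b+z)/b\to0$, so the characteristic roots of the recursion tend to $\pm\mathrm j/\sqrt2$. Fix $\Omega$ so that $b\ge6$ and the roots are distinct with modulus at most $2^{-1/2+\eta}$. Then the grid is in $\mathcal N(\nu,1)$, and $|\psi_l|\le C_\eta2^{-l(1/2-\eta)}|\psi_0|$. Equation (14) now forces
$$|\Lambda(1+\mathrm j\Omega)|\ge c_\eta\nu^{1/2-\eta}-C_\eta.\tag{15}$$

Suppose (10) fails whenever $0<\kappa\bar\beta\le1/\rho$. Then $\Lambda$ omits $(-\infty,-\rho]$, so $\sqrt{\Lambda+\rho}$ is analytic with positive real part on $\operatorname{Re}s>0$. It is real at $s=1$. By Schwarz's lemma,
$$|\Lambda(s)+\rho|^{1/2}\le(\Lambda(1)+\rho)^{1/2}\,\frac{|s+1|+|s-1|}{|s+1|-|s-1|}.$$
Since $|\Lambda(1)|\le C$ by (11), this gives $|\Lambda(1+\mathrm j\Omega)|\le C_\eta(1+\rho)$. That contradicts (15) if $\rho$ is a sufficiently small multiple of $\nu^{1/2-\eta}$ and $\nu$ is large. This proves (iii) and completes the proof of Theorem 1. ∎

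## IV. An Order-Optimal Filtered Controller

Estimate (9) shows how much attenuation each frequency needs. We supply it by passing $y$ through
$$W(s):=(1+\tau s)^{-\lceil\log\nu\rceil}.\tag{16}$$
The filter depends only on $\nu$ and on $\tau=4M_{\max}/D_{\min}$.

To compare linear controllers, start the loop at rest and let the load vary, with $w(0)=0$. The *tracking gain* is the least $\Theta$ such that $\|\bar\omega\|_{L^2}\le\Theta\max_i\|\dot w_i\|_{L^2}$ for all such loads.

**Theorem 2.** *Let $\nu\ge3$ and $0<\lambda\le1$.*

*(i) With the filter (16), the law (2) converges on every grid in $\mathcal N(\nu,\lambda)$, for every cost satisfying Assumption 2, whenever $0<\kappa\le c\lambda/\log\nu$.*

*(ii) With this filter and $\kappa=c\lambda/\log\nu$, the law (3) has tracking gain at most $C(\log\nu)/\lambda$ on every grid in $\mathcal N(\nu,\lambda)$.*

*(iii) For $\nu\ge\nu_0$, there is a grid in $\mathcal N(\nu,\lambda)$ on which every internally stabilizing LTI controller of the form $u=-\mathbf 1\,\mathcal C(s)y$ has tracking gain at least $c(\log\nu)/\lambda$.*

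Statement (iii) includes controllers designed with full knowledge of the grid.

*Proof.* (i) Write $E_W=WE_1+(W-1)H/s$. On the imaginary axis, $|W|\le1$ and $|(W-1)/s|\le\tau\lceil m\rceil$. Hence only the bands with $\tau\Omega>m^{-1/2}$ need a new estimate.

On such a band, (7) gives
$$1/p\le\min\{1/2,\ (\tau\Omega)^2/4\}\le\tfrac12\log\big(1+(\tau\Omega)^2\big).$$
Thus $|W|\,\nu^{1/p}\le1$ there. By (9), the band contributes at most $C\sqrt m/\Omega$. Summation gives $\Gamma_W\le Cm/\lambda$, and Lemma 1 applies.

(ii) The load enters (1) like $-u$, but without the factor $F$. The estimate in (i) does not need the factor $1/(1+\Omega)$ in (9). Lemma 3 also holds for the load channel, with $F$ replaced by $I$ in $G$ and $K$ and the term $TF$ omitted from (8). Therefore
$$\|e\|_{[0,t]}\le C(m/\lambda)\Big(\kappa\bar\beta\|\bar\omega+e\|_{[0,t]}+\max_i\|\dot w_i\|_{[0,t]}\Big).$$
Moreover, $\dot{\bar\omega}=-\kappa\bar\omega-\kappa e-H\dot w$, so
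$$\|\bar\omega\|_{[0,t]}\le\|e\|_{[0,t]}+(C/\kappa)\max_i\|\dot w_i\|_{[0,t]}.$$
For small $c$, the two inequalities give the claim.

(iii) We apply the classical interpolation constraint at an unstable zero [19] to the grid of (13). Its governors have a common time constant $T$.

Let $P(s)=s\Lambda(s)$, $u=u_0\mathbf 1$ and $w=w_0\mathbf 1$. Then $y=P(u_0-(1+sT)w_0)$. The closed-loop transfer function from $\dot w_0$ to $\bar\omega$ is
$$\frac1{\bar\beta s}\Big(\frac{\mathcal C}{1+P\mathcal C}\,P\,(1+sT)-1\Big).$$
By internal stability, $\mathcal C/(1+P\mathcal C)$ is analytic at $s_0$. Since $P(s_0)=0$, the transfer function takes the value $-1/(\bar\beta s_0)$ there. Its $\mathcal H_\infty$ norm is therefore at least $cm/\lambda$. ∎

## V. Line Limits and Sensor Placement

Two further bounds follow from Euclidean estimates of the matrix $\mathcal E$ in (8).

**Lemma 6.** *For $s=\mathrm j\varphi$ with $\varphi>0$,*
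$$\|G\|\le\frac C{1+\varphi},\qquad\|\mathcal E\|\le\frac C{\lambda+\varphi},\qquad\Big\|\frac{d\mathcal E}{ds}\Big\|\le\frac C{(\lambda+\varphi)^2}.$$

*Proof.* In this proof, primes denote derivatives. From $\operatorname{Im}z_i\ge D_i\varphi$ we get $\|(L+Z)^{-1}\|\le C/\varphi$, and hence the bound on $G$. The identity
$$G'=G/s-(L+Z)^{-1}Z'G-GTF$$
gives $\|G'\|\le C/\varphi$. The claims for $\varphi\ge\lambda$ follow from the definition of $\mathcal E$.

These bounds also give $\|K\|,\|K'\|\le C$. The semigroup estimate in Lemma 3 gives $\|S\|\le C/\lambda$ and $\|S'\|\le C/\lambda^2$. For $\varphi\le\lambda$, the first identity in (8) then yields $\|G'\|\le C/\lambda$, and the second yields the claims. ∎

### A. Line Limits

The full controller of [2] also penalizes the line flows $p^\ell=B^\ell\theta$. Their steady-state sensitivity is $H_\ell=B^\ell L^+(I-\beta\mathbf 1H)$. A penalty $g_\ell$ adds $g_\ell(H_\ell(u-w))$ to $\tilde\Phi$ and $-\epsilon H_\ell^T\nabla g_\ell(p^\ell)$ to (2).

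**Proposition 1.** *Let $\nabla f$ be locally Lipschitz, and let $g'$ and $\nabla g_\ell$ have Lipschitz constants $\xi$ and $\xi_\ell$. Let $\tilde\Phi$ have compact sublevel sets. Convexity is not required. On every grid in $\mathcal N(\nu,\lambda)$, $u$ approaches the set of critical points of $\tilde\Phi$ if*
$$\kappa\sqrt\nu+\epsilon\xi_\ell\|H_\ell\|^2\le c\lambda.$$

*Proof.* We have $H_\ell L=B^\ell$ and $H_\ell\beta\mathbf 1=0$. The transfer matrix from $u$ to $L\theta$ is $F-(\beta+sQ)G$. Hence the one from $\dot u$ to $e_\ell:=p^\ell-H_\ell(u-w)$ is
$$-H_\ell(TF+QG+\beta\mathcal E).$$
By Lemma 6, the Euclidean $L^2$ gains from $\dot u$ to $e$ and to $e_\ell$ are at most $C/(\lambda\sqrt k)$ and $C\|H_\ell\|/\lambda$.

Along trajectories,
$$\tfrac d{dt}\tilde\Phi(u)\le-\|\dot u\|^2/\epsilon+\big(\xi\|H\||e|+\xi_\ell\|H_\ell\|\|e_\ell\|\big)\|\dot u\|.$$
Note that $\epsilon\xi\|H\|/\sqrt k\le\kappa\bar\beta\sqrt\nu$. For small $c$, integration shows that $\tilde\Phi(u(t))+\|\dot u\|_{[0,t]}^2/(2\epsilon)$ is bounded above. So $u$ is bounded, $\dot u\in L^2$, and $e,e_\ell\to0$. Since $\dot u$ is uniformly continuous, it tends to zero, and so does $\nabla\tilde\Phi(u)$. ∎

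### B. Sensor Placement

For plain AGC, the worst case of Theorem 1 can occur at only a small fraction of the buses of any given grid.

**Proposition 2.** *Fix a grid satisfying Assumption 1 with $\lambda_2(L)\ge\lambda\in(0,1]$, and let $0<\eta<1$. For all but at most $\eta N$ locations of a single sensor, (1), (3) converges whenever $0<\kappa\le c\lambda\sqrt\eta$.*

*Proof.* Let $\mu_i:=\sup_\varphi|(\mathcal E(\mathrm j\varphi)\mathbf 1)_i|$. Under (3) all components of $\dot u$ coincide. With the sensor at bus $i$, Lemma 1 therefore holds with $\mu_i$ in place of $\Gamma_1$. By Lemma 6,
$$\sum_i\mu_i^2\le2\int_0^\infty\|\mathcal E\mathbf 1\|\,\Big\|\frac{d\mathcal E}{ds}\mathbf 1\Big\|\,d\varphi\le CN/\lambda^2.$$
So $\mu_i\le C/(\lambda\sqrt\eta)$ at all but $\eta N$ buses. ∎

## VI. Conclusions

For the linearized swing model with separable convex dispatch costs and a convex frequency penalty, we have determined the worst-case gain threshold of gradient feedback optimization up to constant factors. Good connectivity alone does not make this threshold independent of size, because the grid can focus oscillations onto the sensor. At fixed connectivity, a filter of logarithmic order turns the polynomial loss into a logarithmic one. For load tracking, that logarithmic loss is unavoidable among linear broadcast controllers.

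The extremal grids are synthetic, and we have not optimized the constants. The bounds of Section V are only sufficient. The sharp law with line limits, and its counterparts for lossy and nonlinear grids, remain open.
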